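\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{fullpage}
\usepackage{enumerate}
\usepackage[round]{natbib}
\usepackage[titletoc,title]{appendix}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\kl}{kl}
\DeclareMathOperator{\tr}{tr}

\title{High dimensional regression for totally positive time-series:\\ the LASSO with live probes matches every low-information nonlinear predictor}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A network of $p$ bounded variables is observed during $n$ independent and identically distributed days. We suppose only that any two consecutive states are jointly totally positive (MTP$_2$). No linear model, sparsity or eigenvalue condition is imposed. The LASSO predicts each variable from the previous state and from the current values at $M$ randomly placed probes. We compare it with all predictors made of an $\ell_1$-bounded autoregression and an arbitrary function of an arbitrary summary carrying at most $m$ nats. For a fixed number of instants per day, its excess risk, averaged over the network, tends to zero uniformly over all such distributions when $M/(m+1)\to\infty$ and $n/\log p\to\infty$. Neither condition can be dropped. The result is false without probes, and false if total positivity is weakened to association. It follows from a dimension-free structure theorem: under total positivity, the conditional mean given any low-information summary is close to a sparse linear factor model. In particular, principal component analysis with $O(\varepsilon^{-49}(m+1))$ components is within $\varepsilon$ of the distortion per variable of the best $m$-nat code. The proof relies on Razborov's bound for submodular complexity measures.
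\end{abstract}

\section{Introduction}

A road network has many sections and is usually observed during few days, so any prediction method has to reduce the dimension. One option is to keep every section and to fit a sparse linear model. Another is to compress the network, for instance by keeping its main roads or by training an autoencoder \citep{lv}, and to apply a flexible nonlinear model to what remains.

\citet{bp} take the first option. They treat the days as independent replicates, a property they call \textit{regeneration}, and fit a vector autoregression with the LASSO \citep{tib}. On data from the city of Rennes it is more accurate than the neural networks they test. Their theory, however, compares the LASSO with the best \textit{linear} predictor, which is assumed to be sparse. The assumption-free bounds of \citet{gr} also have a linear benchmark. Such results leave open how much is lost by being linear.

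In general the loss can be large. There are $p$ pairwise independent bits that are all determined by about $\log_2p$ of them, and linear methods find nothing to use in such data. But this construction needs interactions of both signs, whereas $93\%$ of the coefficients fitted by \citet{bp} are positive. This paper shows that a classical form of positive dependence, \textit{multivariate total positivity of order two} (MTP$_2$), excludes the phenomenon.

Let $W_t\in[0,1]^p$ be the vector of rescaled speeds at instant $t$ of a day. The competitors have the form
\begin{align}\label{eq:competitor}
BW_{t-1}+g_t(Z_t),\qquad t=1,\ldots,T.
\end{align}
The rows of $B$ have $\ell_1$-norm at most $\rho$, the maps $g_t$ are arbitrary, and $Z_t$ is any random element carrying at most $m$ nats about $(W_{t-1},W_t)$. It may be the finite-precision reading of well-chosen sensors, or the hidden state of a deep or recurrent network. It may even depend on $W_t$, and it may be designed with full knowledge of the distribution. The LASSO is given $W_{t-1}$ and the current speeds on $M$ randomly chosen sections, called \textit{probes}. For fixed $T$ and $\rho$, we prove that its excess risk over the best predictor \eqref{eq:competitor} is at most of order
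\begin{align}\label{eq:rate}
\left(\frac{m+1}{M}\right)^{1/49}+\frac1{\log^2(n/\log p)} .
\end{align}
Three features of this bound deserve mention.
\begin{enumerate}[(i)]
\item It holds for all bounded MTP$_2$ distributions. These may have interactions of any order and strength, and any number of hidden variables.
\item The number of probes needed is proportional to $m+1$ and does not depend on $p$. The number of days needed is proportional to $\log p$ and does not depend on $m$.
\item The existence of a good linear predictor with bounded $\ell_1$-norm is a conclusion, not an assumption.
\end{enumerate}
The probes cannot be removed: without them, no method matches even a one-bit summary of the past from $p/2$ days. The result thus concerns the completion of a sparsely observed current state. We make no claim about competitors of unrestricted information, and we do not claim that the two rates in \eqref{eq:rate} are optimal.

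Total positivity goes back to \citet{fkg} and \citet{kr}; see \citet{fallat} for its role in graphical models. It is known to replace sparsity in Gaussian models \citep{sh,sgj}, where regression functions are linear from the outset. Non-Gaussian results cover maximum likelihood for binary variables \citep{luz}, density estimation in dimension two \citep{hmrr}, and ferromagnetic Boltzmann machines of bounded degree \citep{bkm}. On the side of compression, principal components are known to be optimal when the decoder is linear \citep{bk,bh}. We know of no earlier dimension-free comparison between linear methods and arbitrary nonlinear codes under positive dependence.

The proof combines several known ideas. We condition on a random set of coordinates as in \citet{mon} and \citet{rt}; the resulting variance bound is of the type studied by \citet{eldan} and \citet{em}. We couple several copies of the vector coordinate by coordinate, as in the transport proof of the four functions theorem by \citet{grst}. We also use the covariance inequality of \citet{newman} and Maurey's sampling argument \citep{pisier}. The new step is to observe that the coupling defines a submodular complexity measure on monotone Boolean functions. \citet{raz} showed that such measures are always small, as an obstacle to circuit lower bounds. Here his argument forces the coordinates to gather into few clusters.

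Section \ref{sec:framework} sets up the framework. Section \ref{sec:results} contains the structure theorem and its consequences for principal components and for the LASSO. Section \ref{sec:necessity} examines the necessity of the assumptions. The proofs are in the Appendix.

\section{Probabilistic framework}\label{sec:framework}

Write $\vee$ and $\wedge$ for the coordinatewise maximum and minimum. A random vector is MTP$_2$ if it has a density $f$, with respect to some product of $\sigma$-finite measures, such that
\begin{align*}
f(x\vee y)f(x\wedge y)\ge f(x)f(y)\qquad\text{for all }x,y .
\end{align*}
Discrete and continuous variables are both allowed. A day is a matrix $W=(W_0,\ldots,W_T)$, where $W_{k,t}$ is the speed on section $k\in\{1,\ldots,p\}$ at instant $t$.

\begin{assumption}[total positivity]\label{ass:mtp}
For each $t\in\{1,\ldots,T\}$, the vector $(W_{t-1},W_t)$ takes its values in $[0,1]^{2p}$ and is MTP$_2$.
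\end{assumption}

\begin{assumption}[daily regeneration]\label{ass:iid}
The observed days $W^{(1)},\ldots,W^{(n)}$ and the new day $W$ are independent and identically distributed.
\end{assumption}

The MTP$_2$ property is preserved by marginalization and by strictly increasing transformations of the coordinates \citep{kr}. Assumption \ref{ass:mtp} therefore covers ferromagnetic space-time fields with arbitrary hidden sites and external fields. It also covers bounded strictly increasing transformations of a stationary Gaussian autoregression with identity noise covariance and a symmetric nonnegative transition matrix. It is a different requirement from nonnegativity of the regression coefficients, which only serves as motivation.

For a matrix $A$, let $\|A\|_{1,\infty}$ be the largest $\ell_1$-norm of its rows. Logarithms are natural and $I$ denotes mutual information. The letter $C$ stands for an absolute constant whose value may change from line to line. The benchmark is
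\begin{align*}
R^\star(m,\rho)=\inf\ \frac1{pT}\sum_{t=1}^TE\|W_t-BW_{t-1}-g_t(Z_t)\|_2^2 .
\end{align*}
The infimum is over all matrices with $\|B\|_{1,\infty}\le\rho$, all measurable maps $g_t$, and all random elements $Z_t$, jointly distributed with $W$, such that $I((W_{t-1},W_t);Z_t)\le m$. The last condition holds whenever $Z_t$ takes at most $e^m$ values. A competitor fitted on past days is covered by conditioning on those days.

\section{Linear prediction under total positivity}\label{sec:results}

\subsection{A sparse factor representation}

The following result underlies all the others. The main case is $\Lambda$ equal to the identity.

\begin{theorem}\label{th:factor}
Let $X\in[0,1]^{d_0}$ be MTP$_2$, let $I(X;Z)\le m$, and let $\Lambda\in\mathbb R^{d\times d_0}$ satisfy $\|\Lambda\|_{1,\infty}\le1$. Put $\delta=\{(m+1)/d\}^{1/49}$. There exist an integer $D\le C\delta d$, a function $F$ of $Z$ with values in $[0,1]^D$, and a matrix $A\in\mathbb R^{d\times D}$ with $\|A\|_{1,\infty}\le1$, such that
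\begin{align*}
\frac1d\,E\big\|E[\Lambda X\mid Z]-AF\big\|_2^2\le C\delta .
\end{align*}
Each row of $A$ has at most $\lceil1/\delta\rceil$ nonzero entries, and $A$ is nonnegative if $\Lambda$ is.
\end{theorem}

Thus, whatever a summary of $o(d)$ nats can say about $d$ totally positive variables is described, up to a vanishing error, by $o(d)$ linear factors.

\subsection{Principal components}

Let $Y\in[0,1]^p$ have covariance eigenvalues $\lambda_1\ge\cdots\ge\lambda_p$. Define
\begin{align*}
\mathcal D_{\rm lin}(M)=\frac1p\sum_{i>M}\lambda_i,\qquad
\mathcal D(m)=\inf_{I(Y;Z)\le m}\ \frac1p\,E\|Y-E[Y\mid Z]\|_2^2 .
\end{align*}
The first quantity is the error of principal component analysis with $M$ components. The second is the distortion-rate function of $Y$. It is a lower bound on the error of any autoencoder with at most $e^m$ codewords.

\begin{corollary}\label{cor:pca}
If $Y\in[0,1]^p$ is MTP$_2$, then for every $m\ge0$ and every integer $M\ge1$,
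\begin{align*}
\mathcal D_{\rm lin}(M)-C\left(\frac{m+1}M\right)^{1/49}\ \le\ \mathcal D(m)\ \le\ \mathcal D_{\rm lin}(M)+\frac14e^{-2m/M}.
\end{align*}
\end{corollary}

The upper bound is the classical Gaussian one and needs no positivity. The lower bound is its converse. Together they show that the covariance matrix determines the distortion-rate function of a bounded MTP$_2$ vector, up to $\varepsilon$ in the distortion and a factor polynomial in $1/\varepsilon$ in $m+1$, whatever the dimension.

\subsection{Regularized least-squares}

Let $1\le M<p$, and let $\mathcal P$ be a uniformly distributed set of $M$ sections, independent of the days. Put $N=n/\log(2p)$. For each $k\notin\mathcal P$, let $(\hat b_k,\hat\alpha_k,\hat\beta_k)$ minimize
\begin{align}\label{eq:lasso}
\sum_{i=1}^n\sum_{t=1}^T\big(W^{(i)}_{k,t}-b_t-\alpha^\top W^{(i)}_{t-1}-\beta^\top W^{(i)}_{\mathcal P,t}\big)^2
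\quad\text{subject to}\quad\|\alpha\|_1+\|\beta\|_1\le N^{1/8},
\end{align}
over $b\in\mathbb R^T$, $\alpha\in\mathbb R^p$ and $\beta\in\mathbb R^M$. This is the estimator of \citet{bp} in constrained form, with the probes added to the covariates. It is a convex program and does not depend on $m$ or $\rho$. Its risk is
\begin{align*}
R^{(lasso)}=E\bigg[\frac1{(p-M)T}\sum_{k\notin\mathcal P}\sum_{t=1}^T\big(W_{k,t}-\hat b_{k,t}-\hat\alpha_k^\top W_{t-1}-\hat\beta_k^\top W_{\mathcal P,t}\big)^2\bigg],
\end{align*}
where the expectation is over the observed days, the probes and the new day.

\begin{theorem}\label{th:lasso}
Suppose that Assumptions \ref{ass:mtp} and \ref{ass:iid} hold. For all $m\ge0$ and all $\rho\ge0$ such that $N\ge(2+\rho)^{16}$,
\begin{align*}
R^{(lasso)}\le R^\star(m,\rho)+CT(1+\rho)^2\left\{\left(\frac{m+1}M\right)^{1/49}+\frac1{\log^2N}\right\}.
\end{align*}
\end{theorem}

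For example, let $T$ and $\rho$ be fixed and let $m=o(p)$. Taking $M$ of order $\sqrt{(m+1)p}$, a vanishing fraction of the sections is probed, and the LASSO is asymptotically at least as accurate as every predictor \eqref{eq:competitor} as soon as $\log(p)/n\to0$. This is the condition on $n$ under which \citet{bp} match the best linear predictor when that predictor is sparse.

\section{Necessity of the assumptions}\label{sec:necessity}

In this section $T=1$. A \textit{procedure} is any rule that predicts the unprobed coordinates of $W_1$ from the observed days, $W_0$ and the probes. Its risk is defined like $R^{(lasso)}$. A vector is \textit{associated} if any two bounded nondecreasing functions of it have a nonnegative covariance. Every MTP$_2$ vector is associated.

\begin{proposition}\label{prop:lower}
\begin{enumerate}[(i)]
\item Let $p+1\ge2$ be a power of two. There is an associated binary vector $(W_0,W_1)$ such that $R^\star(\log(p+3),0)=0$, while every affine predictor of $W_{k,1}$ from all the other variables has risk at least $1/(4e)$, for every $k$.
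\item Let $b\ge4$ divide $p$ and let $M\le p/2$. There is a distribution satisfying Assumption \ref{ass:mtp} such that $R^\star(b\log2,0)=0$, while every procedure has risk at least $e^{-4M/b}/4$.
\item Let $M=0$ and $1\le n\le p/2$. For every procedure there is a distribution satisfying Assumption \ref{ass:mtp} under which its risk exceeds by at least $1/400$ that of a predictor $g(Z)$, where $Z$ is a binary function of $W_0$.
\item Let $p\ge16$ and $M<p$. For every procedure there is a distribution satisfying Assumption \ref{ass:mtp} under which its risk is at least $R^\star(0,1)+\frac18\min\{1,\log(p)/(4n)\}$.
\end{enumerate}
\end{proposition}

By (i), association is not enough. By (ii) and (iv), the excess risk need not vanish when $M/(m+1)$ or $n/\log p$ stays bounded, whatever the method. By (iii), probes are needed even when the summary depends on the past alone.

\section{Conclusion}

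For bounded totally positive data, a low-information nonlinear summary has nothing to offer that a linear method cannot obtain from a proportional number of random probes. The LASSO learns such a linear method from a number of days logarithmic in the size of the network. We do not know the best exponent in Theorem \ref{th:factor}, nor whether the term $1/\log^2N$ can be replaced by a negative power of $N$. It would also be useful to find conditions on the dynamics that exclude the example in Proposition \ref{prop:lower}(iii) and make the probes unnecessary.

\begin{appendices}

\section{Proofs of the stated results}\label{app:proofs}

We begin with a construction used throughout. Let $\mu$ be a strictly positive MTP$_2$ distribution on $\{0,1\}^d$, and let $\xi\sim\mu$. Let $\prec$ be a uniformly distributed order on $\{1,\ldots,d\}$, and let $P_h$ be the set of its $h$ first elements. Put
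\begin{align*}
q_k(x)=\mu(\xi_k=1\mid\xi_j=x_j\text{ for all }j\prec k).
\end{align*}
Let $U=(U_1,\ldots,U_d)$ have independent uniform entries in $[0,1]$, with $\xi$, $\prec$ and $U$ independent. For $0\le h\le d$, define $\varphi^h=(\varphi^h_1,\ldots,\varphi_d^h):\{0,1\}^d\to\{0,1\}^d$ recursively along $\prec$ by
\begin{align*}
\varphi^h_k(x)=x_k\quad\text{if }k\in P_h,\qquad
\varphi_k^h(x)=\mathbf 1\{U_k\le q_k(\varphi^h(x))\}\quad\text{if }k\notin P_h.
\end{align*}
This map keeps the first $h$ coordinates and redraws the others using $U$. By Lemma \ref{lem:mtp}, each $\varphi_k^h$ is nondecreasing in $x$. For every fixed order,
\begin{align}\label{eq:resample}
\varphi^h(\xi)\sim\mu\qquad\text{and}\qquad E_U[\varphi_k^h(\xi)]=E[\xi_k\mid\xi_{P_h}].
\end{align}
For functions on $\{0,1\}^d$, let $\|\cdot\|_\mu$ be the $L_1(\mu)$-norm. The next lemma, proved in Appendix \ref{app:inter}, says that once $\prec$ and $U$ are fixed, the $d$ functions $\varphi_k^h$ form few clusters.

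\begin{lemma}\label{lem:cover}
For each $0\le h\le d$ there is a finite set $\mathcal N_h$ of Boolean functions on $\{0,1\}^d$, depending on $(\prec,U)$, such that
\begin{align*}
\max_k\min_{\psi\in\mathcal N_h}\|\varphi_k^h-\psi\|_\mu\le C(h/d)^{1/24}\qquad\text{and}\qquad E|\mathcal N_h|\le2+Cd\,(h/d)^{1/24}.
\end{align*}
\end{lemma}

\subsection{Proof of Theorem \ref{th:factor}}

If $\delta\ge1$, take $A=0$. Suppose now that $\delta<1$.

\textit{Reduction to binary variables.} For each $k\le d$, draw a pair $(J_k,\tau_k)$ independently of $(X,Z)$. It equals $(j,\mathrm{sign}\,\Lambda_{kj})$ with probability $|\Lambda_{kj}|$, and $(1,0)$ with the remaining probability. The mean of $\tau_kX_{J_k}$ over this draw is $(\Lambda X)_k$.

Fix $J$. Given $(X,Z)$, let $\xi_1,\ldots,\xi_d$ be independent Bernoulli variables with means $\delta/2+(1-\delta)X_{J_k}$. By Lemma \ref{lem:mtp}, the distribution $\mu$ of $\xi$ is MTP$_2$. It is strictly positive. Moreover,
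\begin{align}\label{eq:round}
I(\xi;Z)\le m\qquad\text{and}\qquad|E[\xi_k-X_{J_k}\mid Z]|\le\delta/2 .
\end{align}

\textit{Replacing the summary by random coordinates.} Let $h_0=\lfloor d\delta^{48}\rfloor<d$, and let $k_1\prec\cdots\prec k_d$ list the coordinates. For every order, the chain rule gives
\begin{align*}
\sum_{h=0}^{h_0}I(\xi_{k_{h+1}};Z\mid\xi_{P_h})\le m .
\end{align*}
Hence there is $h\le h_0$, depending on $J$, for which the mean over the order of the $h$-th term is at most $m/(h_0+1)\le\delta$. Put $a_k=E[\xi_k\mid\xi_{P_h}]$. By the inequalities of Jensen and Pinsker,
\begin{align*}
E\big(E[\xi_k-a_k\mid Z]\big)^2\le E\big(E[\xi_k\mid Z,\xi_{P_h}]-a_k\big)^2\le\tfrac12I(\xi_k;Z\mid\xi_{P_h}).
\end{align*}
The left-hand side vanishes for $k\in P_h$, and $k_{h+1}$ is uniform outside $P_h$. Therefore
\begin{align}\label{eq:pin}
E_\prec\ \frac1d\sum_{k=1}^dE\big(E[\xi_k-a_k\mid Z]\big)^2\le\delta/2 .
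\end{align}

\textit{Construction of the factors.} Apply Lemma \ref{lem:cover}, noting that $(h/d)^{1/24}\le\delta^2$ and $d\delta^2\ge1$. We obtain $E|\mathcal N_h|\le Cd\delta^2$, and functions $\psi_k\in\mathcal N_h$ with $\|\psi_k-\varphi_k^h\|_\mu\le C\delta^2$. Write $\omega=(J,\tau,\prec,U)$ and, for fixed $\omega$, put
\begin{align*}
f_k^\omega=\tau_kE[\psi_k(\xi)\mid Z]\in[-1,1].
\end{align*}
By \eqref{eq:resample},
\begin{align*}
E_\omega f_k^\omega-E[(\Lambda X)_k\mid Z]=E_\omega\Big\{\tau_kE\big[(\psi_k-\varphi_k^h)(\xi)+(a_k-\xi_k)+(\xi_k-X_{J_k})\ \big|\ Z\big]\Big\}.
\end{align*}
Use Jensen's inequality, the identity $(\psi_k-\varphi^h_k)^2=|\psi_k-\varphi^h_k|$, \eqref{eq:pin} and \eqref{eq:round}. The mean square of this difference, averaged over $k$, is at most $C\delta$.

Now take $r=\lceil1/\delta\rceil$ independent copies $\omega_1,\ldots,\omega_r$ of $\omega$. Given $Z$, the variance of $r^{-1}\sum_lf_k^{\omega_l}$ is at most $\delta$. Let $F$ list the variables $E[\psi(\xi)\mid Z]$, for all $\psi$ in the $r$ sets $\mathcal N_h$. Its length $D$ has mean at most $Cd\delta$. We have $r^{-1}\sum_lf^{\omega_l}=AF$, where each row of $A$ has at most $r$ nonzero entries, equal to $\pm1/r$. These entries are positive if $\Lambda$ is nonnegative. The quantity
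\begin{align*}
D+E\big\|E[\Lambda X\mid Z]-AF\big\|_2^2
\end{align*}
has mean at most $Cd\delta$ over $\omega_1,\ldots,\omega_r$. Any realization for which it does not exceed its mean proves the theorem. \qed

\subsection{From factors to a linear predictor}

\begin{lemma}\label{lem:linear}
For $t=1,\ldots,T$, let $X_t\in[0,1]^{d_0}$ be MTP$_2$ with $I(X_t;Z_t)\le m$. Let $\Lambda$ and $\delta$ be as in Theorem \ref{th:factor}, and put $V_t=\Lambda(X_t-EX_t)$. For every integer $u\ge0$ there is a $d\times d$ matrix $\Psi$ with zero diagonal and $\|\Psi\|_{1,\infty}\le6^u-1$ such that
\begin{align*}
\frac1{dT}\sum_{t=1}^TE\|V_t-\Psi V_t\|_2^2\le\frac1{dT}\sum_{t=1}^TE\|V_t-E[V_t\mid Z_t]\|_2^2+CT\left\{\delta+\frac1{(2u+1)^2}\right\}.
\end{align*}
\end{lemma}

\begin{proof}
Put $a_t=E[V_t\mid Z_t]$. After centering, Theorem \ref{th:factor} provides matrices $A_t$ with at most $C\delta d$ columns, and vectors $F_t$ with entries in $[-1,1]$, such that $E\|a_t-A_tF_t\|_2^2\le C\delta d$. Discard the zero columns of $A_t$. Let $\Gamma_t$ be the diagonal matrix of the $\ell_1$-norms of the remaining columns, so that $\tr\Gamma_t\le d$. Define
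\begin{align*}
Q=\frac1T\sum_{t=1}^TA_t\Gamma_t^{-1}A_t^\top .
\end{align*}
This matrix is positive semidefinite, has rank at most $CT\delta d$, and satisfies $\|Q\|_{1,\infty}\le1$. Its eigenvalues thus lie in $[0,1]$.

We use a polynomial that is classical in iterative regularization \citep{ehn}. Let $\chi$ be the polynomial of degree $u$ defined by
\begin{align*}
\chi(\sin^2\theta)=\frac{\sin((2u+1)\theta)}{(2u+1)\sin\theta}.
\end{align*}
Then $\chi(0)=1$, and on $[0,1]$ we have $|\chi(x)|\le1$ and $x\chi(x)^2\le(2u+1)^{-2}$. Up to sign, $(2u+1)y\chi(y^2)$ is the Chebyshev polynomial of degree $2u+1$. The absolute values of the coefficients of $\chi$ therefore sum to
\begin{align*}
\frac{(1+\sqrt2)^{2u+1}+(1-\sqrt2)^{2u+1}}{2(2u+1)}\le6^u .
\end{align*}
Let $\Psi^0=I_d-\chi(Q)$. It follows that $\|\Psi^0\|_{1,\infty}\le6^u-1$, that the eigenvalues of $\Psi^0$ lie in $[0,2]$, and that $\tr\Psi^0\le CT\delta d$.

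Since $A_t\Gamma_t^{-1}A_t^\top\preceq TQ$, we have
\begin{align*}
\|\chi(Q)A_tF_t\|_2^2\le\|\chi(Q)A_t\Gamma_t^{-1/2}\|_{\rm op}^2\,\|\Gamma_t^{1/2}F_t\|_2^2\le\frac{Td}{(2u+1)^2}.
\end{align*}
As $V_t-a_t$ is centered given $Z_t$,
\begin{align}
\nonumber E\|V_t-\Psi^0V_t\|_2^2&=E\|\chi(Q)(V_t-a_t)\|_2^2+E\|\chi(Q)a_t\|_2^2\\
\label{eq:filter}&\le E\|V_t-a_t\|_2^2+C\delta d+\frac{2Td}{(2u+1)^2}.
\end{align}

It remains to remove the diagonal. Note that the entries of $V_t$ lie in $[-1,1]$. Put $v_k^2=T^{-1}\sum_tE(V_t-\Psi^0V_t)_k^2$. If $v_k>1$, let the $k$-th row of $\Psi$ be zero; its mean squared error is then at most $1<v_k^2$. Otherwise, take the $k$-th row of $\Psi^0$ with the diagonal entry set to zero; its mean squared error is at most $(v_k+\Psi^0_{kk})^2\le v_k^2+4\Psi^0_{kk}$. Sum over $k$ and use \eqref{eq:filter} and the bound on $\tr\Psi^0$.
\end{proof}

\subsection{Proof of Theorem \ref{th:lasso}}

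Fix a competitor $(B,g_t,Z_t)$ and put $\kappa=1+\rho$. Drawing $\mathcal P$ and then a uniform section $k\notin\mathcal P$ is the same as drawing a uniform set $G$ of $M+1$ sections, a uniform $k\in G$, and setting $\mathcal P=G\setminus\{k\}$.

Given $G$, apply Lemma \ref{lem:linear} with $d=M+1$, $X_t=(W_{t-1},W_t)$ and
\begin{align*}
\Lambda X_t=\kappa^{-1}(W_t-BW_{t-1})_G .
\end{align*}
For $k\in G$, consider the predictor of $W_{k,t}$ given by
\begin{align}\label{eq:oracle}
(BW_{t-1})_k+\kappa E(\Lambda X_t)_k+\kappa(\Psi V_t)_k .
\end{align}
Because $\Psi_{kk}=0$, it is an affine function of $W_{t-1}$ and $W_{G\setminus\{k\},t}$. Its slopes do not depend on $t$ and have $\ell_1$-norm at most $\rho+\kappa(6^u-1)\le\kappa6^u$. Its error is $\kappa(V_t-\Psi V_t)_k$, which is centered. Conditional expectation minimizes the squared error, so
\begin{align*}
\kappa^2E\|V_t-E[V_t\mid Z_t]\|_2^2\le\sum_{k\in G}E\big(W_t-BW_{t-1}-g_t(Z_t)\big)_k^2 .
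\end{align*}
Averaging over $(G,k)$, the risk of \eqref{eq:oracle} exceeds that of the competitor by at most
\begin{align}\label{eq:approx}
CT\kappa^2\left\{\left(\frac{m+1}M\right)^{1/49}+\frac1{(2u+1)^2}\right\}.
\end{align}
Let $u$ be the largest integer with $\kappa6^u\le N^{1/8}$. Since $\kappa\le N^{1/16}$, we have $u\ge0$ and $2u+1\ge\log(N)/(16\log6)$. The predictor \eqref{eq:oracle} is then feasible in \eqref{eq:lasso}.

The estimation error is bounded as in \citet{gr}. Let $\Sigma_t$ be the matrix of second moments of $(1,W_{t-1},W_t)$, and let $\hat\Sigma_t$ be its empirical version. By Hoeffding's maximal inequality, the largest absolute entry of $\hat\Sigma_t-\Sigma_t$ has mean at most $CN^{-1/2}$. The intercepts of the LASSO center its residuals empirically, and those of \eqref{eq:oracle} center them in expectation. All these intercepts are thus bounded by $1+N^{1/8}$. For both predictors, the true and empirical risks at instant $t$ equal $\gamma^\top\Sigma_t\gamma$ and $\gamma^\top\hat\Sigma_t\gamma$ for a vector $\gamma$ with $\|\gamma\|_1\le2(1+N^{1/8})$. As the LASSO minimizes the empirical risk, its expected risk exceeds that of \eqref{eq:oracle} by at most
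\begin{align*}
CN^{1/4}N^{-1/2}\le C/\log^2N .
\end{align*}
Add this to \eqref{eq:approx} and take the infimum over the competitors. \qed

\subsection{Proof of Corollary \ref{cor:pca}}

The lower bound is trivial when $M\ge p$. Otherwise, repeat the construction of \eqref{eq:oracle} with $T=1$, $X_1=Y$ and $B=0$, and predict the probes by their own values. For each $\mathcal P$ this gives an affine reconstruction of $Y$ of rank at most $M$. Its error per variable is at least $\mathcal D_{\rm lin}(M)$, by the optimality of principal components. It is also at most its average error over the unprobed variables. Average over $\mathcal P$, apply \eqref{eq:approx}, let $u\to\infty$, and take the infimum over $Z$.

For the upper bound we may suppose $m>0$. Let $Z$ consist of the principal components of index $i\le\min(M,p)$, each corrupted by independent Gaussian noise of variance $\lambda_i/(e^{2m/M}-1)$. The capacity bound for Gaussian channels gives $I(Y;Z)\le m$. The best linear estimate of the $i$-th component has error $\lambda_ie^{-2m/M}$. Conclude using $\sum_i\lambda_i\le p/4$. \qed

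\subsection{Proof of Proposition \ref{prop:lower}}

In (ii)--(iv), the variables are obtained from independent bits by adding Bernoulli variables whose means are nondecreasing functions of a single such bit. The distributions are therefore MTP$_2$ by Lemma \ref{lem:mtp}.

(i) Write $p+1=2^w$ and index the sections by the nonzero vectors of $\mathbb F_2^w$. Take independent events $(\mathcal E_a)_{a\in\mathbb F_2^w}$ of probability $2^{-w}$. Let $W_0=0$. Let $W_1$ be the zero vector if no event occurs, the all-ones vector if at least two occur, and $(\langle a,k\rangle\bmod2)_k$ if only $\mathcal E_a$ occurs. This is a nondecreasing function of independent indicators, so it is associated. It takes at most $p+3$ values. With probability at least $1/e$ exactly one event occurs, and given this, the coordinates of $W_1$ are pairwise independent fair bits. Every affine predictor then has conditional risk at least $1/4$.

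(ii) Let $W_0=0$. Split the sections into $b$ blocks of equal size, and let $W_1$ be constant on each block, with independent fair values. The $b$ values determine $W_1$. The block of an unprobed section contains no probe with probability at least $(1-2/b)^M\ge e^{-4M/b}$. On this event the risk is at least $1/4$.

(iii) Give each section $j$ a label $c_j\in\{1,2\}$. On each day, draw independent fair bits $H_1,H_2$ and independent Bernoulli variables $\eta_j$ of mean $1/p$. Set $W_{j,0}=\eta_jH_{c_j}$ and $W_{k,1}=H_1$ for all $j,k$. The regression function $g_c(W_0)=E[H_1\mid W_0]$ depends only on the bit $Z=\max\{W_{j,0}:c_j=1\}$, an empty maximum being $0$. The excess risk of a procedure over $g_c$ is its mean squared distance to $g_c$.

Let $x^j$ be the vector with a single one at position $j$. For all labels, $P(W_0=x^j)\ge1/(4ep)$. Moreover $g_c(x^j)=1$ if $c_j=1$, and $g_c(x^j)\le1/2$ if $c_j=2$. With probability at least $1-n/p\ge1/2$, we have $\eta_j=0$ on all the observed days, and the data are then the same for both values of $c_j$. Averaging over independent uniform labels, the excess risk is at least
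\begin{align*}
p\cdot\frac1{4ep}\cdot\frac12\cdot\frac1{16}\ge\frac1{400}.
\end{align*}

(iv) Let $\theta^2=\min\{1,\log(p)/(4n)\}$ with $\theta>0$, and let $W_0$ consist of independent fair bits. Given $W_0$, let the $W_{k,1}$ be independent Bernoulli variables with means $1/2+\theta(W_{j_k,0}-1/2)$. This regression function is a competitor with $m=0$ and $\rho=1$. Draw the parents $j_k$ independently and uniformly. Each observed day carries at most $\theta^2$ nats about $j_k$. By Fano's inequality, the posterior distribution $\nu$ of $j_k$ satisfies
\begin{align*}
E\max_j\nu_j\le\frac{n\theta^2+\log2}{\log p}\le\frac12 .
\end{align*}
For $k\notin\mathcal P$, neither $W_0$ nor the probes of the new day change this posterior. The average excess risk is therefore at least $(\theta^2/4)E(1-\sum_j\nu_j^2)\ge\theta^2/8$. \qed

\section{Intermediate results}\label{app:inter}

This appendix proves Lemma \ref{lem:cover}, in the notation introduced at the start of Appendix \ref{app:proofs}.

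A \textit{lattice polynomial} is a function $f:[0,1]^r\to[0,1]$ built from the variables using $\vee$ and $\wedge$. It is applied to vectors coordinatewise. It commutes with thresholding:
\begin{align}\label{eq:threshold}
f(\mathbf 1\{u\le a_1\},\ldots,\mathbf 1\{u\le a_r\})=\mathbf 1\{u\le f(a_1,\ldots,a_r)\}.
\end{align}

Fix the order and $h$. For $k\notin P_h$, put $\pi_k(x)=q_k(\varphi^h(x))$. This function is nondecreasing in $x$ and involves $U_j$ only for $j\prec k$, $j\notin P_h$. Let $\xi^1,\ldots,\xi^r$ be independent draws from $\mu$, independent of $U$. For a lattice polynomial $f$, put
\begin{align*}
y^f=f\big(\varphi^h(\xi^1),\ldots,\varphi^h(\xi^r)\big),\qquad\pi_k^f=f\big(\pi_k(\xi^1),\ldots,\pi_k(\xi^r)\big).
\end{align*}
All the copies use the same $U$. With $\mathsf H$ the binary entropy function, define
\begin{align*}
\Phi(f)=E[-\log\mu(y^f)]-\sum_{k\notin P_h}E[\mathsf H(\pi_k^f)].
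\end{align*}

\begin{lemma}\label{lem:phi}
If $f$ is a single variable, then $\Phi(f)\le h$. For all lattice polynomials $f$ and $g$,
\begin{align}
\label{eq:submod}&\Phi(f\vee g)+\Phi(f\wedge g)\le\Phi(f)+\Phi(g),\\
\label{eq:philower}&\Phi(f)\ge2\sum_{k\notin P_h}E\big(\pi_k^f-q_k(y^f)\big)^2\ge0 .
\end{align}
\end{lemma}

\begin{proof}
The first term of $\Phi$ satisfies \eqref{eq:submod} because $\mu$ is MTP$_2$. The second satisfies it with equality, because $\mathsf H(a\vee b)+\mathsf H(a\wedge b)=\mathsf H(a)+\mathsf H(b)$.

By \eqref{eq:threshold}, $y_k^f=\mathbf 1\{U_k\le\pi_k^f\}$ for $k\notin P_h$. The pair $(\pi_k^f,q_k(y^f))$ is independent of $U_k$. Factorizing $\mu$ along the order gives
\begin{align*}
\Phi(f)=E\big[-\log\mu_{P_h}(y^f_{P_h})\big]+\sum_{k\notin P_h}E\kl\big(\pi_k^f,q_k(y^f)\big),
\end{align*}
where $\mu_{P_h}$ is the marginal of $\mu$ and $\kl$ is the relative entropy between Bernoulli distributions. The first term is nonnegative, and Pinsker's inequality gives \eqref{eq:philower}. If $f$ is a single variable, then $\pi_k^f=q_k(y^f)$. In that case $\Phi(f)$ is the entropy of $\mu_{P_h}$, which is at most $h\log2$.
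\end{proof}

The next lemma shows that one can choose among exponentially many copies at a polynomial cost. It adapts the recursion of \citet{raz}, with the pseudo-complements of \citet{berk} in place of negations.

\begin{lemma}\label{lem:mux}
Let $s\ge3$, $1\le w\le s-1$ and $r=s+2^s$. There is a lattice polynomial $f$ with $\Phi(f)\le s^2h$, and a labeling $(z_v)_{v\in\{0,1\}^s}$ of the last $2^s$ variables, such that for all Boolean $v$ and $z$,
\begin{align*}
f(v,z)=\begin{cases}0&\text{if }|v|<w,\\ z_v&\text{if }|v|=w,\\1&\text{if }|v|>w,\end{cases}\qquad\text{where }|v|=v_1+\cdots+v_s.
\end{align*}
\end{lemma}

\begin{proof}
Let $\Theta_i$ be the $i$-th largest of $v_1,\ldots,v_s$. A list can be sorted by repeatedly replacing two entries with their maximum and minimum. So \eqref{eq:submod} gives $\sum_i\Phi(\Theta_i)\le sh$. Let $\bar v_i$ be the $w$-th largest of $(v_j)_{j\ne i}$. In the same way, and because $\Phi\ge0$, we have $\Phi(\bar v_i)\le(s-1)h$. When $v$ is Boolean and $|v|=w$, we have $\bar v_i=1-v_i$.

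For $i=0,\ldots,s$ we construct $2^{s-i}$ lattice polynomials, attached to disjoint groups of $2^i$ of the last variables. Each of them satisfies $\Phi\le h+ish/2$. When $|v|=w$, each of them equals the variable of its group assigned to $(v_1,\ldots,v_i)$ by some bijection. For $i=0$, take the variables themselves. To go from $i-1$ to $i$, arrange the polynomials in pairs $(g,g')$ and consider
\begin{align*}
g^+=(g\wedge v_i)\vee(g'\wedge\bar v_i),\qquad g^-=(g\vee v_i)\wedge(g'\vee\bar v_i).
\end{align*}
When $|v|=w$, the polynomial $g^+$ equals $g$ if $v_i=1$ and $g'$ if $v_i=0$, while $g^-$ makes the opposite choice. Either one is thus suitable. By \eqref{eq:submod} and $\Phi\ge0$,
\begin{align*}
\Phi(g^+)+\Phi(g^-)&\le\Phi(g\wedge v_i)+\Phi(g\vee v_i)+\Phi(g'\wedge\bar v_i)+\Phi(g'\vee\bar v_i)\\
&\le\Phi(g)+\Phi(g')+sh .
\end{align*}
Keeping the one with the smaller value of $\Phi$ completes the induction.

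Let $g$ be the polynomial obtained for $i=s$, and take $f=(g\wedge\Theta_w)\vee\Theta_{w+1}$. Then $\Phi(f)\le(1+s^2/2+s)h\le s^2h$.
\end{proof}

We now compare two scales. For $1\le h\le d/3^6$, put
\begin{align*}
s=\lfloor(d/h)^{1/6}\rfloor\ge3,\qquad\varepsilon=s^{-1/2},\qquad\ell=\lfloor h/2\rfloor .
\end{align*}
Call $k$ \textit{new} if $\|\varphi_k^h-\varphi_j^h\|_\mu>\varepsilon$ for all $j\prec k$. The next lemma says that new coordinates hardly depend on the variables in $P_h\setminus P_\ell$. The idea is as follows. The polynomial of Lemma \ref{lem:mux} sends a new coordinate to a copy that almost no correlated earlier coordinate uses. Yet \eqref{eq:philower} says that its conditional probability can still be predicted from the earlier coordinates.

\begin{lemma}\label{lem:scale}
Taking the expectation over $(\prec,U)$, we have
\begin{align*}
E\sum_{k\notin P_h}\mathbf 1\{k\text{ is new}\}\,\|\varphi_k^h-\varphi_k^\ell\|_\mu\le Cd/s .
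\end{align*}
\end{lemma}

\begin{proof}
Write $\varphi_k=\varphi_k^h$. For functions of $\xi\sim\mu$, let $\var$ and $\cov$ be the variance and covariance given $\xi_{P_\ell}$, all other sources of randomness being held fixed. By Lemma \ref{lem:mtp}, $\cov$ is nonnegative on nondecreasing functions. The symbol $E$ averages over everything.

\textit{Step 1: reduction to a variance.} For $k\notin P_h$ and $u\in[0,1]$, let
\begin{align*}
\varphi_{k,u}(x)=\mathbf 1\{u\le\pi_k(x)\},\qquad
\mathcal U_k=\{u:\|\varphi_{k,u}-\varphi_j\|_\mu>\varepsilon\text{ for all }j\prec k\}.
\end{align*}
Then $k$ is new if and only if $U_k\in\mathcal U_k$, and $\mathcal U_k$ does not depend on $U_k$. Neither this event nor $\varphi_k$ depends on the $U_j$ with $j\in P_h$. We also have $\varphi_k^\ell(\xi)=\varphi_k(\varphi^\ell(\xi))$. When the $U_j$ with $j\in P_h\setminus P_\ell$ are averaged out, the restrictions of $\xi$ and $\varphi^\ell(\xi)$ to $P_h$ are independent and identically distributed given $\xi_{P_\ell}$. The quantity to be bounded therefore equals $2S$, where
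\begin{align*}
S=E\sum_{k\notin P_h}\int_{\mathcal U_k}\var(\varphi_{k,u})\,du .
\end{align*}

\textit{Step 2: patterns.} Draw independent copies $\xi^1,\ldots,\xi^s$ of $\xi$. The \textit{pattern} of a Boolean function $\psi$ is $(\psi(\xi^1),\ldots,\psi(\xi^s))$. For $0\le w\le s$, let $\mathcal I_{k,w}$ be the set of $u$ for which the pattern of $\varphi_{k,u}$ has $w$ ones. These sets are intervals that partition $[0,1]$, and the pattern is constant on each of them. Let $K_{k,w}$ be the set of $j\prec k$ such that $\varphi_j$ has this same pattern, with $K_{k,w}=\emptyset$ if the interval is empty. Define two nondecreasing functions of $\xi$ by
\begin{align*}
\alpha_{k,w}=\int_{\mathcal I_{k,w}}\varphi_{k,u}\,du,\qquad\zeta_{k,w}=\int_{\mathcal I_{k,w}\cap\,\mathcal U_k}\varphi_{k,u}\,du .
\end{align*}
Both take values in $[0,1]$, and $\zeta_{k,w}$ is a $1$-Lipschitz function of $\alpha_{k,w}$.

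\textit{Step 3: prediction from the coordinates with the same pattern.} Fix the order and $1\le w\le s-1$. Take $f$ from Lemma \ref{lem:mux}. Attach $\xi^1,\ldots,\xi^s$ to its first variables, and further independent copies $\xi^{(v)}$ to the variables $z_v$. Suppose that $\mathcal I_{k,w}$ is nonempty, and let $v$ be its pattern. Integrating \eqref{eq:threshold} over $u$ gives
\begin{align*}
\pi_k^f=\sum_{w'>w}|\mathcal I_{k,w'}|+\alpha_{k,w}(\xi^{(v)}).
\end{align*}
Condition on $U$ and $\xi^1,\ldots,\xi^s$, which determine $v$. Condition also on all the $\xi^{(v')}$ with $v'\ne v$, and on $\xi^{(v)}_{P_\ell}$. For $j\prec k$, the coordinate $y_j^f$ equals $\varphi_j(\xi^{(v)})$ if $j\in K_{k,w}$, and is fixed by the conditioning otherwise. So $q_k(y^f)$ is a function of $(\varphi_j(\xi^{(v)}))_{j\in K_{k,w}}$. Consequently
\begin{align*}
E\big(\pi_k^f-q_k(y^f)\big)^2\ge E\var\big(\alpha_{k,w}\mid\varphi_j,\,j\in K_{k,w}\big)\ge E\var\big(\zeta_{k,w}\mid\varphi_j,\,j\in K_{k,w}\big).
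\end{align*}
By \eqref{eq:philower} and Lemma \ref{lem:mux}, summing over $w$ and averaging over the order,
\begin{align}\label{eq:step3}
E\sum_{k\notin P_h}\sum_{w=1}^{s-1}\var\big(\zeta_{k,w}\mid\varphi_j,\,j\in K_{k,w}\big)\le s^3h/2 .
\end{align}

\textit{Step 4: these coordinates explain little.} Abbreviate $\zeta=\zeta_{k,w}$ and $K=K_{k,w}$. Given $\xi_{P_\ell}$, write the conditional mean of $\zeta$ given $\varphi_K=(\varphi_j)_{j\in K}$ as $g(\varphi_K)$, with $g:\{0,1\}^K\to[0,1]$. Changing one argument changes $g$ by at most $1$. Hence $\sum_{j\in K}\varphi_j-g(\varphi_K)$ is nondecreasing in $\xi$. As in \citet{newman}, it follows that
\begin{align*}
\var(g(\varphi_K))=\cov(\zeta,g(\varphi_K))\le\sum_{j\in K}\cov(\zeta,\varphi_j).
\end{align*}
Summed over $w$, the right-hand side is at most
\begin{align*}
\sum_{j\prec k}\int_{\mathcal U_k}\mathbf 1\{\varphi_{k,u}\text{ and }\varphi_j\text{ have the same pattern}\}\cov(\varphi_{k,u},\varphi_j)\,du .
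\end{align*}
Only the indicator depends on $\xi^1,\ldots,\xi^s$. For $u\in\mathcal U_k$, its mean is at most $(1-\varepsilon)^s\le e^{-\sqrt s}$. The covariances are nonnegative, so we may extend the integral to $[0,1]$, which amounts to averaging over $U_k$. After summing over $k$, the total expectation is at most
\begin{align*}
e^{-\sqrt s}\,E\var\Big(\sum_{k=1}^d\varphi_k\Big)\le e^{-\sqrt s}\,E\Var\Big(\sum_{k=1}^d\xi_k\ \Big|\ \prec,\ \xi_{P_\ell}\Big)\le\frac{e^{-\sqrt s}d^2}{4\max(\ell,1)} .
\end{align*}
The first inequality removes the conditioning on $U$ and uses \eqref{eq:resample}. The second is Lemma \ref{lem:sampling}. Now $h\le d/s^6$ and $\max(\ell,1)\ge h/3\ge d/(192s^6)$. With \eqref{eq:step3} and the law of total variance, we get
\begin{align}\label{eq:step4}
E\sum_{k\notin P_h}\sum_{w=1}^{s-1}\var(\zeta_{k,w})\le\frac d{2s^3}+48\,d\,s^6e^{-\sqrt s}\le\frac{Cd}{s^3}.
\end{align}

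\textit{Step 5: conclusion.} Let $\xi'$ be an independent copy of $\xi$ given $\xi_{P_\ell}$. As $u$ varies, $\varphi_{k,u}(\xi)-\varphi_{k,u}(\xi')$ never takes both signs. Averaging over $(\xi,\xi')$ given $\xi_{P_\ell}$, we thus have
\begin{align*}
\int_{\mathcal I_{k,w}\cap\,\mathcal U_k}\var(\varphi_{k,u})\,du=\tfrac12E_{\xi,\xi'}\big|\zeta_{k,w}(\xi)-\zeta_{k,w}(\xi')\big|\le\sqrt{\var(\zeta_{k,w})}.
\end{align*}
By the Cauchy--Schwarz inequality and \eqref{eq:step4}, the intervals with $1\le w\le s-1$ contribute at most $(ds\cdot Cd/s^3)^{1/2}\le Cd/s$ to $S$.

For the two extreme intervals, put $a=\|\varphi_{k,u}\|_\mu$. The mean of $\var(\varphi_{k,u})$ over $\xi_{P_\ell}$ is at most $a(1-a)$. Independently, $u$ belongs to $\mathcal I_{k,0}\cup\mathcal I_{k,s}$ with probability $(1-a)^s+a^s$. The product is at most $2/(s+1)$. These intervals thus contribute at most $2d/s$ to $S$.
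\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:cover}]
If $h>d/3^6$, take $\mathcal N_h=\{\varphi_1^h,\ldots,\varphi_d^h\}$. If $h=0$, the functions $\varphi_k^0$ are constant, and we take $\mathcal N_0=\{0,1\}$. Otherwise we build $\mathcal N_h$ from $\mathcal N_\ell$, with $s$, $\varepsilon$ and $\ell$ as above.

Link each $k$ that is not new to some $j\prec k$ with $\|\varphi_k^h-\varphi_j^h\|_\mu\le\varepsilon$. This defines a forest whose roots are the new coordinates. Let $L=\lceil s^{1/4}\rceil$. Some residue class of the depth modulo $L$ contains at most $d/L$ coordinates. Form $\mathcal N_h$ by adding to $\mathcal N_\ell$ the functions $\varphi_k^h$ such that
\begin{enumerate}[(a)]
\item $k$ belongs to this residue class, or
\item $k\in P_h$, or
\item $k\notin P_h$ is new and $\|\varphi_k^h-\varphi_k^\ell\|_\mu>\varepsilon$.
\end{enumerate}
By Lemma \ref{lem:scale} and Markov's inequality,
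\begin{align*}
E|\mathcal N_h|-E|\mathcal N_\ell|\le\frac dL+h+\frac{Cd}{s\varepsilon}\le Cd\,(h/d)^{1/24}.
\end{align*}

From any $k$, at most $L-1$ links lead to a coordinate $j$ that is in the residue class or is a root. Either $\varphi_j^h\in\mathcal N_h$, or $\|\varphi_j^h-\varphi_j^\ell\|_\mu\le\varepsilon$. The largest distance from the $\varphi_k^h$ to $\mathcal N_h$ therefore exceeds the largest distance from the $\varphi_k^\ell$ to $\mathcal N_\ell$ by at most $L\varepsilon\le C(h/d)^{1/24}$. Since $\ell\le h/2$, both recursions sum to geometric series.
\end{proof}

\section{Auxiliary results}

\begin{lemma}[\citealp{epw,fkg,kr}]\label{lem:mtp}
Products of MTP$_2$ functions are MTP$_2$. Marginals of an MTP$_2$ distribution are MTP$_2$. If $\mu$ is a strictly positive MTP$_2$ distribution on $\{0,1\}^d$, then its conditional distributions given any set of coordinates are associated, and $\mu(\xi_k=1\mid\xi_S=x_S)$ is nondecreasing in $x_S$. Nondecreasing functions of independent variables are associated.
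\end{lemma}

If $a$ is nondecreasing with values in $[0,1]$, then the kernel $(x,y)\mapsto ya(x)+(1-y)(1-a(x))$, with $y\in\{0,1\}$, is MTP$_2$. By the lemma, an MTP$_2$ vector remains MTP$_2$ when one appends conditionally independent Bernoulli variables whose means are nondecreasing functions of single coordinates.

\begin{lemma}\label{lem:sampling}
Let $\xi\in\{0,1\}^d$ be any random vector independent of the uniform order $\prec$. For $0\le\ell\le d$,
\begin{align*}
E\Var\Big(\sum_{k=1}^d\xi_k\ \Big|\ \prec,\ \xi_{P_\ell}\Big)\le\frac{d^2}{4\max(\ell,1)} .
\end{align*}
\end{lemma}

\begin{proof}
For $\ell=0$, use that the sum lies in $[0,d]$. For $\ell\ge1$, the left-hand side is at most the mean squared error of the estimate $(d/\ell)\sum_{k\in P_\ell}\xi_k$. Given $\xi$, this estimate is unbiased. Its variance under sampling without replacement is at most $d^2/(4\ell)$.
\end{proof}

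\end{appendices}

\end{document}
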